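# A sharp participation threshold and covariance law for online federated confidence intervals

Claude

*Autonomous unpublished manuscript*

**Public summary**

■ For a fixed set of streaming clients with small memories and short uploads, root-$T$ inference has a sharp participation threshold $\nu_*$ of order $(\log\log T)/T$.

■ Above the threshold, the optimal worst-case inflation of the full-data covariance is $\nu/(\nu-\nu_*)$, provided that unselected clients may read their own streams.

■ If the stochastic gradients are mean-square Lipschitz, the inflation disappears but the threshold does not move.

**Abstract:** Wang, Cui and Xu give online federated confidence intervals whose asymptotic covariance is proportional to $1/\nu$, where $\nu$ is the participation rate. We determine how far this dependence can be improved. The risks are smooth and strongly convex, and the dimension, the number $N\ge2$ of clients and their unequal data rates are fixed. In each of $T$ rounds, every client reads its stream and is contacted independently with probability $\nu$. Its memory and uploads have polylogarithmic size. We find an explicit constant $\kappa_N$ for which $\nu_*=\kappa_N(\log_2\log T)/T$ is a sharp threshold. If $\nu/\nu_*\to\lambda<1$, no procedure attains any polynomial rate uniformly. If $\lambda>1$, and the gradient noise has bounded moments and Lipschitz covariance, the minimax inflation of the full-data covariance is exactly $\lambda/(\lambda-1)$. An $O(\log T)$-bit method attains it with asymptotically exact confidence intervals. If the stochastic gradients are also mean-square Lipschitz, the threshold is the same and the inflation above it is one.

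**Keywords:** federated learning; confidence interval; participation rate; online learning; minimax lower bound

**2020 Mathematics Subject Classification:** 62L12; 62F25; 68Q11

## 1 Introduction

Federated learning fits one model to data that stay on separate devices. A device may observe a long stream, retain little of it, and reach the server only occasionally. How often must it participate before the server can report a short and valid confidence interval?

Let there be $N\ge2$ clients, with weights $p_i>0$ summing to one. In each of $T$ rounds, client $i$ receives $E_i$ samples from its own distribution $\rho_i$. All samples are independent. The target is the minimizer $\theta^*\in\mathbf R^p$ of
$$R(\theta)=\sum_{i=1}^Np_iR_i(\theta),\qquad R_i(\theta)=\mathbb E_{z\sim\rho_i}l_i(\theta;z).$$
Write $H=\nabla^2R(\theta^*)$ and let $S_i$ be the covariance of $\nabla l_i(\theta^*;z)$. The sandwich covariance for the full data is
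$$\Sigma=H^{-1}\Big(\sum_{i=1}^N\frac{p_i^2}{E_i}S_i\Big)H^{-1}.\tag{1}$$

Federated averaging [2] is generally inconsistent when the $E_i$ differ, and normalizing the local updates repairs this [3]. For the normalized method, Wang, Cui and Xu [1] report the asymptotic covariance $\Sigma/\nu$. They obtain intervals by estimating each $S_i$ separately. In their method an unselected client does nothing with the samples that reach it. We allow it to process those samples with a small memory.

Several works reduce the cost of infrequent communication. Li et al. [4] analyze local SGD with full participation and growing synchronization intervals. Their conditions require more than order $\sqrt T$ synchronizations for a stream of length $T$. Levin et al. [5] give a bootstrap for federated linear stochastic approximation with increasing numbers of local steps. FedVARP [6] uses server memory to remove the variance due to client selection. Surrogate-loss methods [7, 8] need few rounds, but their machines keep the data and answer in every round.

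Existing lower bounds concern total communication [9, 10], synchronous rounds for structured algorithms [11], or rounds and passes for low-dimensional linear programming [12]. A doubly logarithmic oracle bound is known for second-order optimization [13]. To our knowledge, none of this work identifies a critical participation rate for online clients, or their optimal covariance as a function of that rate. This paper makes three contributions.

First, we prove that below an explicit rate $\nu_*$, no procedure with polylogarithmic memory and uploads has a polynomial worst-case convergence rate. This holds even if every sample loss is smooth and strongly convex.

Second, we prove that above $\nu_*$, every such procedure inflates the variance by at least $\nu/(\nu-\nu_*)$ in the worst case, when no smoothness is imposed on individual stochastic gradients. In effect, the first fraction $\nu_*/\nu$ of every stream is lost.

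Third, we construct confidence intervals that attain this factor. Under the average smoothness assumed in Ref. [1], a modification recovers the lost fraction and attains $\Sigma$.

The proofs use several known ideas. The lower bounds build on pointer chasing [14], which has been embedded in optimization problems before [12], and on nested perturbations in the tradition of Ref. [15]. Measuring a schedule by a depth resembles the graph oracle model [16]. The modified estimator uses the anchor of stochastic variance reduction [17, 18]. The new parts are the exact delay caused by small memory under random participation and the sharp covariance bound that results.

## 2 Problem formulation

We write $\|\cdot\|$ for the Euclidean or operator norm, $[N]=\{1,\dots,N\}$, $\mathcal L$ for a law and $d_{\rm TV}$ for total variation distance. Logarithms without a base are natural. The quantities $N,p,p_i,E_i$ are fixed as $T\to\infty$.

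Each client is selected independently in each round with probability $\nu=\nu_T>0$. A selection is called a *contact*. This replaces the cohort of size $\lfloor\nu N\rfloor$ in Ref. [1], which is empty when $\nu<1/N$.

**Definition 1.** A *$b$-bit online procedure* obeys the following rules.

- In every round, each client reads its new samples and retains $b$ bits for the next round.
- At a contact, the client first downloads any function of the uploads from earlier rounds. It then reads its samples and uploads $b$ bits.
- After round $T$, the server outputs a function of the uploads.

Downloads, server memory and computation within a round are unrestricted. The parties know $T$, $\nu$, the round number, the losses and all fixed constants, and may share random bits.

The lower bounds assume
$$\log b\le(\log T)^{o(1)},\tag{2}$$
which covers every polylogarithmic $b$.

To define the threshold, put $F(x)=1-(1+x)e^{-x}$. For $\chi\in\{0,1\}$, let
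$$a_\chi=(N-1)\int_0^\infty e^{-x}F(x)^{N-2}(1-e^{-x})^\chi\,dx,\qquad w_\chi=\int_0^\infty\big[1-F(x)^{N-1}(1-e^{-x})^\chi\big]dx.$$
Set
$$\kappa_N=\frac{a_1w_0+(1-a_0)w_1}{a_1+1-a_0},\qquad \nu_*=\kappa_N\frac{\log_2\log T}{T}.\tag{3}$$
Throughout, $\nu/\nu_*\to\lambda\in[0,\infty]$. For $\lambda>1$ we write $\psi_\lambda=\lambda/(\lambda-1)$, with $\psi_\infty=1$.

Algorithm 1 first locates $\theta^*$ and then averages gradients at the point it has found. The constant $L$ is that of Assumption 1 below, and $\mathrm{Proj}$ is projection onto the unit ball.

> **Algorithm 1. Relayed Newton method**
>
> **Input:** $n=\lceil T^{4/5}\rceil$, $h=T^{-1/5}$, $k=\lceil\sqrt{\log\log T}\rceil$, $K=k+\lceil\log_2\log T\rceil$ and $x_1=0$. If $\nu>(\log T)/T$, the server cancels contacts independently to reduce the rate to $(\log T)/T$.
>
> **For** $\ell=1,\dots,K$, client $i$ does the following.
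>
> 1. Once it knows $x_\ell$, it uses the next $n$ rounds to compute its *level-$\ell$ report*. The report contains the sample mean $g_{i,\ell}$ and covariance $S_{i,\ell}$ of $\nabla l_i(x_\ell;z)$. It also contains the matrix $H_{i,\ell}$ whose $j$th column is the sample mean of $[\nabla l_i(x_\ell+he_j;z)-\nabla l_i(x_\ell;z)]/h$.
> 2. Once it holds all $N$ level-$\ell$ reports, it forms $g_\ell=\sum_jp_jg_{j,\ell}$ and $H_\ell=\sum_jp_jH_{j,\ell}$. It sets $x_{\ell+1}=\mathrm{Proj}(x_\ell-g_\ell/L)$ if $\ell<k$, and $x_{\ell+1}=\mathrm{Proj}(x_\ell-H_\ell^{-1}g_\ell)$ otherwise.
>
> **After learning** $x_{K+1}$, the client keeps the running mean $\bar g_i$ of $\nabla l_i(x_{K+1};z)$ over all later rounds.
>
> **At each contact,** it downloads the reports it has not seen. It uploads its unsent reports, its running mean and the corresponding sample count.
>
> **Output:** $\hat\theta=x_{K+1}-H_K^{-1}\sum_ip_i\bar g_i$, using the latest uploads. If a running mean is missing, output the last $x_\ell$ that the server can compute.

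The inverse of a singular matrix is read as zero. Gradient coordinates are clipped to $[-T,T]$. They and the points $x_\ell$ are rounded towards zero to multiples of $1/T$.

## 3 Theoretical results

An *instance* is a choice of losses and distributions. Instances may vary with $T$, but the constants $\mu,L>0$ and $q>2$ may not. Let $\Theta=\{\theta:\|\theta\|\le2\}$.

**Assumption 1.** We have $\|\theta^*\|\le1$ and $\nabla R(\theta^*)=0$. On $\Theta$, each $R_i$ is twice continuously differentiable and satisfies
$$\|\nabla R_i\|\le L,\qquad \mu I\preceq\nabla^2R_i\preceq LI,\qquad \|\nabla^2R_i(\theta)-\nabla^2R_i(\theta^*)\|\le L\|\theta-\theta^*\|.$$

**Assumption 2.** The losses are continuously differentiable. On $\Theta$, the noise $\varepsilon_i(\theta)=\nabla l_i(\theta;z)-\nabla R_i(\theta)$ has mean zero and satisfies
$$\mathbb E\|\varepsilon_i(\theta)\|^q\le L,\qquad \|\operatorname{Cov}\varepsilon_i(\theta)-S_i\|\le L\|\theta-\theta^*\|.$$

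The next condition is the average smoothness used in Refs. [1, 4]. We impose it only where stated.

**Assumption 3.** For $\theta,\theta'\in\Theta$, $\ \mathbb E\|\nabla l_i(\theta;z)-\nabla l_i(\theta';z)\|^2\le L^2\|\theta-\theta'\|^2$.

### 3.1 Statistical limits

We state the lower bounds for $p=1$. They extend to the first coordinate in any dimension. Indeed, one may add $\frac12\sum_{j\ge2}(\theta_j-\xi_j)^2$ to each loss, with independent standard normal $\xi_j$ that a client could simulate.

**Theorem 1.** Assume (2) and let $\lambda<\gamma<1$. There are families $\mathcal P_T$ of instances satisfying Assumptions 1–3 such that every sequence of $b$-bit online procedures has
$$\inf_{\mathcal P_T}\mathbb P\big(|\hat\theta-\theta^*|\le e^{-(\log T)^\gamma}\big)\longrightarrow0.$$
In these families, the sample losses are uniformly strongly convex and have uniformly bounded second and third derivatives.

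Thus the worst-case error below the threshold exceeds $T^{-c}$ for every $c>0$. The next theorem gives the cost of being above it.

**Theorem 2.** Assume (2) and let $1<\lambda\le\infty$. Fix positive numbers $H^0,S_1^0,\dots,S_N^0$, and put $\sigma^2=(H^0)^{-2}\sum_ip_i^2S_i^0/E_i$. There are families $\mathcal Q_T$ satisfying Assumptions 1 and 2, on which $H=H^0$ and $S_i\to S_i^0$ uniformly, with the following property. For every sequence of $b$-bit online procedures and every $x>0$,
$$\limsup_{T\to\infty}\ \inf_{\mathcal Q_T}\mathbb P\big(\sqrt T\,|\hat\theta-\theta^*|\le x\big)\le\mathbb P\big(|\mathcal N(0,\psi_\lambda\sigma^2)|\le x\big).$$

The estimator need not be unbiased or asymptotically normal. Applying the theorem to the midpoint of an interval gives the following bound, where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile.

**Corollary 1.** In the setting of Theorem 2, consider intervals produced by $b$-bit online procedures. Suppose that, uniformly over $\mathcal Q_T$, their coverage is at least $1-\alpha-o(1)$ and their radius is at most $x/\sqrt T$ with probability tending to one. Then $x\ge z_{\alpha/2}\,\sigma\sqrt{\psi_\lambda}$.

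### 3.2 Separated plug-in intervals

Let $\mathcal B_i$ be the set of samples in the last uploaded $\bar g_i$, and put $n_i=|\mathcal B_i|$. Following the separated plug-in principle of Ref. [1], define
$$\hat V=H_K^{-1}\Big(\sum_i\frac{p_i^2}{n_i}S_{i,K}\Big)H_K^{-\top}.\tag{4}$$

**Theorem 3.** Algorithm 1 is an $O(\log T)$-bit online procedure. Consider any sequence of instances satisfying Assumptions 1 and 2.

(a) If $1<\lambda\le\infty$ and $\Sigma\to\Sigma_\infty$, then
$$\sqrt T(\hat\theta-\theta^*)\xrightarrow{\rm d}\mathcal N(0,\psi_\lambda\Sigma_\infty),\qquad T\hat V\xrightarrow{\rm p}\psi_\lambda\Sigma_\infty.$$
If $(\Sigma_\infty)_{jj}>0$, the coverage of $\hat\theta_j\pm z_{\alpha/2}\hat V_{jj}^{1/2}$ therefore tends to $1-\alpha$.

(b) If $0<\gamma<\lambda<1$, then $\|\hat\theta-\theta^*\|\le e^{-(\log T)^\gamma}$ with probability tending to one.

Since the sequence of instances is arbitrary, part (a) matches Theorem 2 and Corollary 1. Part (b) shows that the range of $\gamma$ in Theorem 1 cannot be extended below $\lambda$.

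### 3.3 An anchored method

Under Assumption 3, a gradient evaluated near $\theta^*$ carries almost the same noise as one evaluated at $\theta^*$. Early samples are then useful.

Let $\mathcal A_i\supset\mathcal B_i$ contain the samples that arrive after the round in which client $i$ learns $x_k$, up to its last contact. With two more running sums, the client can replace $\bar g_i$ by
$$\tilde g_i=\frac1{|\mathcal A_i|}\sum_{z\in\mathcal A_i}\nabla l_i(x_k;z)+\frac1{|\mathcal B_i|}\sum_{z\in\mathcal B_i}\big[\nabla l_i(x_{K+1};z)-\nabla l_i(x_k;z)\big].\tag{5}$$
In (4), we now take $n_i=|\mathcal A_i|$.

**Theorem 4.** Let $1<\lambda\le\infty$. Along any sequence of instances satisfying Assumptions 1–3 with $\Sigma\to\Sigma_\infty$, the conclusions of Theorem 3(a) hold for the anchored method with $\psi_\lambda$ replaced by $1$.

The factor one cannot be improved uniformly, since $\Sigma$ is the efficient covariance in the Gaussian location model with all data available. Under average smoothness, crossing $\nu_*$ thus changes the answer from no polynomial rate to full efficiency.

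Theorems 3(a) and 4 also hold, with $\lambda=\infty$, if a uniformly random cohort of fixed positive size is drawn in each round. After thinning to rate $\nu'=(\log T)/T$, both schemes have the same inclusion probabilities. Both select two or more clients in a round with probability $O(\nu'^2)$. The two schedules are therefore within total variation $O(T\nu'^2)=o(1)$.

## 4 Numerical values

The integrals defining (3) are elementary, and the following values are exact.

| $N$ | $a_0$ | $a_1$ | $w_0$ | $w_1-w_0$ | $\kappa_N$ |
|---|---|---|---|---|---|
| 2 | $1$ | $1/2$ | $2$ | $1/4$ | $2$ |
| 3 | $1/2$ | $7/18$ | $11/4$ | $7/54$ | $271/96$ |

In general $w_0\le\kappa_N\le w_0+1$. Newman and Shepp [19] showed that $\int_0^\infty(1-F^n)\,dx=\log n+\log\log n+O(1)$. Hence $\kappa_N=\log N+\log\log N+O(1)$.

At $\nu=2\nu_*$, the minimax variance under Assumptions 1 and 2 is twice the full-data variance. At $\nu=11\nu_*$, it is 10% larger. These are limiting values. Because $\log\log T$ grows slowly, lower-order terms will matter at practical horizons.

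## 5 Conclusions

When unselected clients can read their streams, the factor $1/\nu$ can be replaced by $\nu/(\nu-\nu_*)$. With polylogarithmic memory and uploads, no smaller factor holds uniformly under Assumptions 1 and 2. Average smoothness reduces the factor to one and leaves the threshold unchanged. The lower bounds are minimax statements whose hard instances depend on $T$. We have not treated the critical window $\nu\sim\nu_*$, or growing $N$, $p$ and $E_i$.

## Supporting information

### S1 The participation clock

Extend the schedule beyond round $T$. Let $t_{i,1}$ be the first contact of client $i$, and define
$$t_{i,\ell+1}=\text{the second contact of $i$ strictly after }\max_{j\ne i}t_{j,\ell},\qquad \tau_\ell=\max_it_{i,\ell}.\tag{6}$$
Informally, one contact tells a client where to look, and the next lets it report what it saw.

The recursion is monotone and $t_{i,2}\ge t_{i,1}$, so $t_{i,\ell}$ is nondecreasing in $\ell$. Consequently,
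$$t_{i,\ell+1}\ge\tau_\ell\quad\text{for every }i.\tag{7}$$

**Lemma 1.** If $\ell\to\infty$ and $\nu\ell\to0$, then $\nu\tau_\ell/\ell\to\kappa_N$ in probability.

*Proof.* First let the contacts be independent Poisson processes of rate one, and write $\tilde\tau_\ell$ for the resulting stopping times. Let $i$ be the last client to finish level $\ell$. It has one or two contacts in $(\max_{j\ne i}t_{j,\ell},\tilde\tau_\ell]$, since (6) and monotonicity exclude a third. To finish level $\ell+1$, it therefore needs $\chi_\ell\in\{0,1\}$ further contacts. Every other client needs two.

By the strong Markov property, $\tilde\tau_{\ell+1}-\tilde\tau_\ell$ is conditionally the maximum of $N-1$ variables with distribution function $F$ and $\chi_\ell$ standard exponential variables, all independent. Its conditional mean is $w_{\chi_\ell}$, and its variance is bounded.

The next state is $0$ exactly when some client $j\ne i$ makes its first new contact after all the others have finished level $\ell+1$. This has conditional probability $a_{\chi_\ell}$. Thus $(\chi_\ell)$ is a Markov chain. Since $a_1>0$, it has a unique stationary law, proportional to $(a_1,1-a_0)$. The ergodic theorem and the martingale law of large numbers give $\tilde\tau_\ell/\ell\to\kappa_N$.

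Now cut time into cells of length $\tilde\nu=-\log(1-\nu)$, and select a client in each cell containing one of its points. This produces the discrete schedule. With probability $1-O(\nu\ell)$, no cell meeting $[0,2\kappa_N\ell]$ contains two points of the combined process. Hence $\tau_\ell=\lceil\tilde\tau_\ell/\tilde\nu\rceil$ with probability tending to one. Finally, $\tilde\nu/\nu\to1$. ∎

### S2 The hard instances

Let $D=O(\log\log T)$ be chosen later, and set
$$m=\lceil b\log^2T\rceil,\qquad \delta_0=1,\qquad \delta_{\ell+1}=\delta_\ell^2/m^3.$$
Thus $\delta_\ell=m^{-3(2^\ell-1)}$, and $\log m=(\log T)^{o(1)}$ by (2).

A *node* of depth $|v|=\ell$ is a word $v\in[Nm]^\ell$, with center $c_v=\sum_{j\le\ell}v_j\delta_j$. For large $T$,
$$Nm\sum_{j>\ell}\delta_j\le\delta_\ell/8\quad\text{for all }\ell.\tag{8}$$
Distinct centers of depth $\ell$ are therefore at least $\delta_\ell$ apart.

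Fix a smooth $\phi:\mathbf R\to[0,1]$ that is supported in $(-1/2,1/2)$ and equals one on $[-1/4,1/4]$. Put $\phi_v(\theta)=\phi((\theta-c_v)/\delta_{|v|})$. At each depth, these functions have disjoint supports.

Client $i$ has a table $X_i=(X_{i,v})_{|v|<D}$. Under our prior, all entries are independent and uniform on $[m]$. Define
$$f_i=\sum_{|v|<D}\delta_{|v|+1}X_{i,v}\phi_v.$$
Disjointness of the supports gives
$$\|f_i\|_\infty+\|f_i'\|_\infty+\|f_i''\|_\infty=O(D/m^2).\tag{9}$$

The tables jointly determine a path. Starting from the empty word $P_0$, let
$$Y_{i,\ell}=X_{i,P_{\ell-1}},\qquad P_\ell=\Big(P_{\ell-1},\sum_iY_{i,\ell}\Big).$$
If $|\theta-c_{P_D}|\le\delta_D/4$, then (8) gives $\phi_{P_\ell}(\theta)=1$ for all $\ell\le D$. Hence
$$\sum_if_i(\theta)=c_{P_D}\quad\text{whenever }|\theta-c_{P_D}|\le\delta_D/4.\tag{10}$$

We specify the losses by their derivatives, with $l_i(0;z)=0$.

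**The family $\mathcal P_T$.** Fix any positive $H^0,S_i^0$. A sample is $z=(\beta,\beta X_i,\xi)$, where $\beta\sim\mathrm{Bernoulli}(1/m)$ and $\xi\sim\mathcal N(0,1)$ are independent. Let
$$l_i'(\theta;z)=H^0\theta-\frac{H^0}{p_i}m\beta f_i(\theta)+\sqrt{S_i^0}\,\xi.$$
This is a known function of $(\theta,z)$. By (9), $l_i''\to H^0$ and $l_i'''\to0$ uniformly. Since $R'=H^0(\theta-\sum_if_i)$, Eq. (10) gives $\theta^*=c_{P_D}\in[0,1/8]$.

At each $\theta$, the noise is a uniformly bounded variable plus an independent $\mathcal N(0,S_i^0)$ variable. Its variance is
$$S_i^0+(H^0/p_i)^2(m-1)f_i(\theta)^2.\tag{11}$$
Assumptions 1–3 now follow from (9).

**The family $\mathcal Q_T$.** Add parameters $U_{i,v}$ for $|v|=D$. Under the prior, they are independent and uniform on $[-\delta_{D+1},\delta_{D+1}]$. Each sample of client $i$ also contains fresh independent variables $W_v\sim\mathcal N(U_{i,v},S_i^0)$, one for every such $v$. Let
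$$l_i'(\theta;z)=H^0\theta-\frac{H^0}{p_i}m\beta f_i(\theta)-\sum_{|v|=D}W_v\phi_v(\theta)+\sqrt{S_i^0}\,\xi\Big(1-\sum_{|v|=D}\phi_v(\theta)^2\Big)^{1/2}.$$
At each fixed $\theta$, the noise has the same law as before. The new term in $R_i'$ and its first two derivatives are $O(m^{-3})$. Thus Assumptions 1 and 2 hold. For large $T$, Eq. (10) gives
$$\theta^*=c_{P_D}+\frac1{H^0}\sum_ip_iU_{i,P_D},\qquad H=H^0.\tag{12}$$
Also $S_i\to S_i^0$ uniformly, by (9) and (11).

### S3 The path stays hidden

We use two standard facts.

**(F1)** Suppose parties have independent inputs, and each entry of a list $V$ is a finite-valued function of one input and the earlier entries. Then the inputs are independent given $V$, because each event $\{V=v\}$ is a product set.

**(F2)** Suppose variables $A_v$ are independent given $C$, and $V$ takes at most $2^B$ values. Pinsker's inequality and the chain rule for mutual information give
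$$\sum_v\mathbb E\,d_{\rm TV}\big(\mathcal L(A_v\mid V,C),\mathcal L(A_v\mid C)\big)^2\le\tfrac12\sum_vI(A_v;V\mid C)\le\tfrac12I\big((A_v)_v;V\mid C\big)\le B.$$

Draw an instance from either prior. Fix the procedure's random bits, a round $t_0\le T$, and a schedule with $J\le\log T$ contacts up to $t_0$. All bounds below are uniform in these choices. Put $B=(J+1)b$ and $\eta=\sqrt{B/m}$, so that $D\eta\to0$.

Modify the experiment by setting $\beta=0$ in every sample that a client reads during one of its contacts up to $t_0$. This changes any probability by at most $J\max_iE_i/m=o(1)$. We work in the modified experiment. Let $\Xi$ collect all the variables $\beta,\xi,U,W$ that are present. It is independent of the tables.

For a contact $t\le t_0$ of client $i$, call its memory at the start of that round a *message*. Let $\Pi_t$ list all messages through round $t$. The samples read at these contacts depend only on $\Xi$. By induction on $t$, the actual uploads through round $t$ are therefore functions of $(\Pi_t,\Xi)$. This gives the key delay property.

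**(F3)** The message of client $i$ at contact $t$ is a function of $(X_i,\Xi,\Pi_{t^--1})$, where $t^-$ is its previous contact. At its first contact, the last argument is absent.

Write $X_{-i}$ for the other clients' tables, and $X_i^{\ell}=(X_{i,v})_{|v|<\ell}$. Define
$$\mathcal F_{i,\ell,t}=\sigma(\Xi,\Pi_t,X_{-i},X_i^{\ell-1}),\qquad \epsilon_{i,\ell}(t)=\mathbb E\,d_{\rm TV}\big(\mathcal L(Y_{i,\ell}\mid\mathcal F_{i,\ell,t}),\mathrm{Unif}[m]\big).$$

Suppose that $(d_v)_{|v|=\ell}$ are $\mathcal F_{j,\ell,t}$-measurable variables in $[0,1]$. Then
$$\mathbb E\,d_{P_\ell}\le\epsilon_{j,\ell}(t)+\Big(\frac1m\sum_{|v|=\ell}\mathbb E\,d_v^2\Big)^{1/2}.\tag{13}$$
To see this, note that $P_{\ell-1}$ and $\sum_{i\ne j}Y_{i,\ell}$ are also $\mathcal F_{j,\ell,t}$-measurable. Replacing $Y_{j,\ell}$ by an independent uniform variable costs at most $\epsilon_{j,\ell}(t)$. It makes $P_\ell$ conditionally uniform on $m$ distinct nodes, and Cauchy–Schwarz gives (13).

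**Lemma 2.** If $\ell\le D$, $t\le t_0$ and $t<t_{i,\ell}$, then $\epsilon_{i,\ell}(t)\le(\ell-1)\eta$.

*Proof.* Condition on $\Xi$ throughout and induct on $\ell$. Before $t_{i,1}$, client $i$ has sent nothing, so the claim holds for $\ell=1$.

Suppose $t<t_{i,\ell+1}$. Choose $j\ne i$ maximizing $t_{j,\ell}$, and put $r=\min(t,t_{j,\ell}-1)$. By (6), client $i$ has at most one contact in $(t_{j,\ell},t]$. By (F3), all its messages through round $t$ are then functions of $(X_i,\Pi_r)$.

Let $V$ consist of $\Pi_r$ and those messages. This list has at most $B$ bits and satisfies (F1). The other clients' messages can be generated recursively from $(V,X_{-i})$, so this pair determines $\Pi_t$. For $|v|=\ell$, put
$$d_v=d_{\rm TV}\big(\mathcal L(X_{i,v}\mid V,X_i^\ell),\mathrm{Unif}[m]\big).$$

By (F1), conditioning also on $X_{-i}$ does not change these laws. Moreover, $(X_{-i},X_i^\ell)$ determines $P_\ell$. Convexity of total variation therefore gives $\epsilon_{i,\ell+1}(t)\le\mathbb E\,d_{P_\ell}$.

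The $d_v$ are functions of $(X_i,\Pi_r)$, so they are $\mathcal F_{j,\ell,r}$-measurable. By (F2), $\sum_v\mathbb E\,d_v^2\le B$. Since $r<t_{j,\ell}$, the induction hypothesis and (13) yield $\mathbb E\,d_{P_\ell}\le(\ell-1)\eta+\eta$. ∎

### S4 Proofs of the lower bounds

It suffices to bound success probabilities averaged over the prior.

**Proof of Theorem 1.** Choose $\gamma'\in(\lambda,\gamma)$, $D=\lceil\gamma'\log_2\log T\rceil$ and $t_0=T$. With probability tending to one, $\tau_D>T$ by Lemma 1 and $J\le\log T$ by Markov's inequality. Fix such a schedule and a client $j$ with $t_{j,D}>T$.

For $|v|=D$, let $d_v=\mathbf 1\{|\hat\theta-c_v|<\delta_D/2\}$. These variables are functions of $(\Pi_T,\Xi)$, and at most one is nonzero. Lemma 2 and (13) give
$$\mathbb P(|\hat\theta-\theta^*|<\delta_D/2)\le D\eta+m^{-1/2}=o(1).$$
Returning to the unmodified experiment adds $o(1)$. Finally,
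$$\log(2/\delta_D)\le3\cdot2^D\log m\le6(\log T)^{\gamma'}\log m=o\big((\log T)^\gamma\big).\qquad∎$$

**Proof of Theorem 2.** Let $D$ be the largest integer with $\delta_{D+1}\ge T^{-1/3}$. Then
$$D=\log_2(\log T/\log m)+O(1)\sim\log_2\log T.$$
Choose $\gamma\in(0,1/\lambda)$ if $\lambda<\infty$, and $\gamma=0$ otherwise. Set $t_0=\lfloor\gamma T\rfloor$.

With probability tending to one, $J\le\log T$ and $t_0<\tau_{D-1}$. For finite $\lambda$ this follows from Markov's inequality and Lemma 1, and for $t_0=0$ it is trivial. Fix such a schedule. By (7), $t_0<t_{j,D}$ for every client $j$.

*Step 1: the posterior factorizes.* Let $\Gamma$ list the actual uploads through round $t_0$, and let $M_i$ be the memory of client $i$ at the end of that round. Let $Z_i$ collect the variables $\beta,\xi,W$ in all its later samples. Both $\hat\theta$ and $P_D$ are measurable with respect to
$$\mathcal G=\sigma\big(\Gamma,(M_i,X_i,Z_i)_{i\in[N]}\big).$$

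Regard all parameters and sample variables of a client as its input. By (F1), the inputs are independent given $\Gamma$. Each $(M_i,X_i,Z_i)$ is a function of $\Gamma$ and the $i$th input. Hence, given $\mathcal G$, the variables $U_{i,P_D}$ are independent with laws $Q_{i,P_D}$, where
$$Q_{i,v}=\mathcal L(U_{i,v}\mid\Gamma,M_i,X_i,Z_i).$$

*Step 2: the early samples are lost.* Put
$$Q^0_{i,v}=\mathcal L(U_{i,v}\mid X_i,Z_i),\qquad d_{i,v}=d_{\rm TV}(Q_{i,v},Q^0_{i,v}).$$
Given $(X_i,Z_i)$, the $U_{i,v}$ are independent across $v$. The pair $(\Gamma,M_i)$ has at most $B$ bits, so (F2) gives $\sum_v\mathbb E\,d_{i,v}^2\le B$.

Each $d_{i,v}$ is a function of $(\Xi,\Pi_{t_0},X_i)$. It is therefore $\mathcal F_{j,D,t_0}$-measurable for any $j\ne i$. Lemma 2 and (13) imply
$$\mathbb E\,d_{i,P_D}\le D\eta=o(1).\tag{14}$$

*Step 3: the late samples give a normal posterior.* Let $\bar W_{i,v}$ be the mean of $W_v$ over the samples of client $i$ after $t_0$. Put $s_i^2=S_i^0/[E_i(T-t_0)]$. The law $Q^0_{i,v}$ is $\mathcal N(\bar W_{i,v},s_i^2)$ conditioned on $[-\delta_{D+1},\delta_{D+1}]$.

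Its distance from the unconditioned normal law is the mass that this law puts outside the interval. With $G$ an independent standard normal variable, the expected mass is
$$\mathbb P\big(|U_{i,v}+\sqrt2s_iG|>\delta_{D+1}\big)=O(s_i/\delta_{D+1})=O(T^{-1/6}).$$
The same bound holds at $v=P_D$, because $P_D$ is independent of $Z_i$.

Combine this with Step 1, (12) and (14). The law of $\theta^*$ given $\mathcal G$ is within expected total variation $o(1)$ of a normal law with a $\mathcal G$-measurable mean and variance $\sigma^2/(T-t_0)$. Among intervals of a given length, the centered one has the largest normal probability. Therefore
$$\mathbb P\big(\sqrt T|\hat\theta-\theta^*|\le x\big)\le\mathbb P\Big(\Big|\mathcal N\Big(0,\frac{\sigma^2}{1-\gamma}\Big)\Big|\le x\Big)+o(1).$$
Returning to the unmodified experiment again adds $o(1)$. The family does not depend on $\gamma$, so for finite $\lambda$ we may let $\gamma\uparrow1/\lambda$. ∎

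### S5 Proofs of Theorems 3 and 4

**Memory.** If a client has uploaded through level $\ell$, the others can have reports only through level $\ell+1$. It can then finish at most level $\ell+2$, so it has at most two unsent reports. Likewise, it holds unused reports from at most two levels, and it discards used ones. It thus stores a bounded number of points, counters, sums and sums of products. Each takes $O(\log T)$ bits.

Every gradient is evaluated at a point independent of the sample used. There are $O(T)$ evaluations, each clipped with probability $O(T^{-2})$, so clipping may be ignored. Rounding changes points and gradient means by $O(1/T)$.

**Timing.** Thinning ensures $\nu\le(\log T)/T$ and does not change $\lambda$. Except with probability $O(\nu^2Tn+\nu n)=o(1)$, all contacts through round $T$ are more than $2n$ rounds from each other and from round zero.

On this event, client $i$ uploads its level-$\ell$ report exactly at $t_{i,\ell}$, whenever $t_{i,\ell}\le T$. This is clear for $\ell=1$. For the induction step, let $t'$ be its first contact after $\max_{j\ne i}t_{j,\ell}$. This is the first round in which it holds all the other level-$\ell$ reports. Its own reports below level $\ell$ are already finished, because the others needed them. It therefore finishes level $\ell+1$ in $(t',t'+2n]$ and uploads that report at its next contact, which is $t_{i,\ell+1}$.

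The same argument and (7) show that each client learns $x_{\ell+1}$ between $\tau_{\ell-1}$ and $\tau_{\ell+1}$. If $\lambda>1$, its last contact is at $T-o_P(T)$, because $\nu T\to\infty$. Lemma 1 then gives
$$\frac{|\mathcal B_i|}{E_iT}\xrightarrow{\rm p}1-\frac1\lambda,\qquad\frac{|\mathcal A_i|}{E_iT}\xrightarrow{\rm p}1.\tag{15}$$

**Accuracy.** Condition on the schedule, which fixes all sample blocks. Put $\zeta=T^{-1/5}\log T$ and $\Delta_\ell=\|x_\ell-\theta^*\|$. By Chebyshev's inequality, all gradient means used in the reports have error at most $T^{-2/5}\log T$, except with probability $O(K/\log^2T)$. On this event, Assumption 1 gives
$$\|g_\ell-\nabla R(x_\ell)\|\le C\zeta^2,\qquad\|H_\ell-H\|\le C(\Delta_\ell+\zeta).$$

For $\ell<k$, we have $\Delta_{\ell+1}\le(1-\mu/L)\Delta_\ell+C\zeta^2$. Hence $\Delta_k=o(1)$. For $\ell\ge k$, use the identity
$$x_\ell-H_\ell^{-1}g_\ell-\theta^*=H_\ell^{-1}\big[(H_\ell-H)(x_\ell-\theta^*)+H(x_\ell-\theta^*)-g_\ell\big].\tag{16}$$
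While $\Delta_\ell$ is small, it yields $\Delta_{\ell+1}\le C_0\max(\Delta_\ell,\zeta)^2$ for a constant $C_0\ge1$.

Thus $y_\ell=C_0\max(\Delta_\ell,\zeta)$ satisfies $y_{\ell+1}\le\max(y_\ell^2,C_0\zeta)$. Since $y_k=o(1)$, smallness persists, and at every level reached,
$$\Delta_{k+j}\le\max(e^{-2^j},\zeta).\tag{17}$$

**Proof of Theorem 3(b).** By Lemma 1, the last point available to the server has index $(\lambda+o_P(1))\log_2\log T$. With probability tending to one, no running mean has been started, so this point is the output. Apply (17) and $k=o(\log\log T)$. ∎

**Proof of Theorem 3(a).** With probability tending to one, all levels are reached. Then (17) gives $\Delta_K\le\zeta$, so $\Delta_{K+1}\le C_0\zeta^2$ and $\|H_K-H\|\le C\zeta$. Expanding as in (16),
$$\hat\theta-\theta^*=-H_K^{-1}\sum_ip_i\big[\bar g_i-\nabla R_i(x_{K+1})\big]+O_P(\zeta^3),\qquad\zeta^3=o(T^{-1/2}).\tag{18}$$

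By passing to subsequences, we may assume that $H$ and all $S_i$ converge. Given the schedule, the samples in the sets $\mathcal B_i$ are independent of the report blocks, and hence of $x_{K+1}$. By Assumption 2, their noises at $x_{K+1}$ have bounded $q$th moments and covariances $S_i+o_P(1)$. The conditional Lyapunov theorem, together with (15) and (18), gives the normal limit.

The same moment bound gives a conditional weak law for the sample covariances, so $S_{i,K}-S_i\to0$ in probability. Eq. (15) now gives the limit of $T\hat V$, and Slutsky's theorem gives the coverage. ∎

**Proof of Theorem 4.** Expansion (18) holds with $\tilde g_i$ in place of $\bar g_i$. Up to rounding, (5) gives
$$\tilde g_i-\nabla R_i(x_{K+1})=\frac1{|\mathcal A_i|}\sum_{\mathcal A_i}\varepsilon_i(x_k)+\frac1{|\mathcal B_i|}\sum_{\mathcal B_i}\big[\varepsilon_i(x_{K+1})-\varepsilon_i(x_k)\big].$$
Given the schedule and both points, the second term is centered. By Assumption 3, its second moment is at most $L^2\|x_{K+1}-x_k\|^2/|\mathcal B_i|$. Since $\lambda>1$, Eq. (15) shows that this term is $o_P(T^{-1/2})$.

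Given the schedule, the samples in the sets $\mathcal A_i$ are independent of $x_k$. Also $x_k-\theta^*\to0$ in probability. The conditional Lyapunov theorem applies to the first term, now with $|\mathcal A_i|/(E_iT)\to1$. The limiting covariance is therefore $\Sigma_\infty$. The statements about $\hat V$ and coverage follow as before. ∎
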